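# Guaranteed Cost Tracking under Passive Coupling of Unknown Strength: Which Directed Graphs Admit a Common Consensus Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask over which directed communication graphs a consensus protocol with one common static gain tracks a leader at a cost bounded independently of the physical coupling between the followers. The couplings are linear, reciprocal and passive, possibly time varying, and act through the control channel over a connected graph. The agents are single-input, minimum phase and of relative degree one, and their state matrix has nonnegative trace. For this class we prove that such a gain exists if and only if the quadratic form of the pinned Laplacian is positive definite on two explicit hyperplanes. A directed tree pinned at its root can qualify only if every branch at the root is a Dynkin diagram of type A, D or E, and we determine exactly which such trees do. For identical undamped pendulums communicating over the complete binary tree with 31 nodes, a chain of stiff constant springs defeats any given gain.

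## 1 Introduction

Consensus protocols are often applied to agents that also interact physically, as in power networks and mechanical arrays. Such a system has two graphs. Forces act along one of them, usually in equal and opposite pairs. Information travels along the other, often in one direction only.

Cheng, Ugrinovskii and Wen [1], extending [2], studied guaranteed cost tracking in this setting. They bound the gain of each coupling by an integral quadratic constraint (IQC) and propose sufficient conditions involving these bounds. Of the communication graph they ask only for a pinned spanning tree. The spring-dampers in their example are, however, also passive with respect to a suitable output. This raises a question: *if the couplings are passive, need their strength be known at all?*

Passivity-based coordination is well developed for undirected and balanced graphs [3, 4]. Yue and Zelazo [5] showed that the Laplacian of a rooted unbalanced digraph is not passive, and gave sufficient conditions for nonlinear consensus. Exact results are available for oscillators joined by undirected springs and dampers [6] and for perturbed edge weights [7]. Wu [8] studied the Laplacian form of a digraph on zero-sum vectors and observed that it can be negative. These works do not determine which directed protocols tolerate an unknown passive network.

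The main contribution of this paper is a necessary and sufficient condition for this property, under the assumptions listed in the abstract. The condition involves only the communication graph and the masses of the agents. It is the same for every connected coupling graph, and it is strictly weaker than positive definiteness of the symmetrized pinned Laplacian. When it fails, the optimal guaranteed cost diverges with the coupling bound, even if the gain is redesigned for each bound. The condition also yields a classification of trees and a lower bound on the lag behind the leader.

The necessity proof draws on the converse passivity principle [9, 10] and on the convexity argument behind the lossless S-procedure [11]. Here each coupling is confined to one edge, so this argument gives one multiplier per edge. We show that the multipliers coincide, and that two frequencies then decide the problem for all gains at once.

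Section 2 states the problem and Section 3 solves it. Section 4 gives a design procedure, Section 5 treats coupled pendulums, and Section 6 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Graph theory

There are $N\ge2$ followers. The coupling graph $\mathcal G_1$ is simple and undirected, with neighbour sets $S_i$. Its incidence matrix $E$ has one row for each edge $\ell$, with entries $+1$ and $-1$ at the two ends.

The communication graph $\mathcal G_2$ is directed, with Laplacian $\mathcal L_2$. Node $i$ listens to the nodes in $T_i$. We set $g_i=1$ if it observes the leader (is *pinned*), and $g_i=0$ otherwise. Define
$$M=\mathcal L_2+\operatorname{diag}(g),\qquad q(v)=v'Mv,\qquad b=M'\mathbf 1 .$$
Note that $M\mathbf 1=g$. Orthogonal complements are taken in $\mathbb R^N$.

**Assumption 1.** $\mathcal G_1$ is connected, and information from the pinned nodes reaches every node of $\mathcal G_2$.

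Then $M$ is a nonsingular M-matrix. Consequently, its principal submatrices have nonnegative inverses, and $-D^{-1}M$ is Hurwitz for every positive diagonal $D$ [12].

### 2.2 Problem formulation

The leader and the followers obey
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+\frac1{m_i}B\Big(u_i+\sum_{j\in S_i}\varphi_{ij}(Cx_j-Cx_i)\Big),\tag{1}$$
where $x_i\in\mathbb R^n$, and $u_i$ and $Cx_i$ are scalar. The masses $m_i>0$ form the vector $m$, and $D=\operatorname{diag}(m)$. Equal masses give the identical agents of [1].

**Assumption 2.** $CB=1$, and the zero dynamics $A_0=(I-BC)A|_{\ker C}$ are Hurwitz.

Any $CB>0$ can be normalized to $1$.

**Assumption 3.** The couplings $\varphi_{ij}=\varphi_{ji}$ are linear causal operators on $L_{2e}[0,\infty)$ satisfying the passivity IQC
$$\int_0^T z\,\varphi_{ij}(z)\,dt\ge0\qquad\text{for all } z\in L_{2e},\ T>0. \tag{2}$$

Denote this class by $\Xi$. Let $\Xi_c\subset\Xi$ consist of the couplings that also satisfy the gain bound used in [1], namely $\int_0^T\varphi_{ij}(z)^2dt\le c^2\int_0^Tz^2dt$ for all $z$ and $T$.

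Up to sign conventions, the protocol and the cost are those of [1]. With $e_i=x_i-x_0$, $Q>0$ and $R>0$, they are
$$u_i=K\Big(\sum_{j\in T_i}(x_j-x_i)+g_i(x_0-x_i)\Big),\qquad \mathcal J=\sum_{i=1}^N\int_0^\infty(e_i'Qe_i+Ru_i^2)\,dt.$$
Put $y=(I\otimes C)e$, $z=Ey$ and $f_\ell=\varphi_\ell(z_\ell)$. The closed loop is
$$\dot e=A_Ke-(D^{-1}\otimes B)E'f,\qquad A_K=I\otimes A-D^{-1}M\otimes BK. \tag{3}$$
A supremum over couplings includes all corresponding solutions of (3) on $[0,\infty)$.

**Problem 1.** Find $K$ such that $\sup_\Xi\mathcal J<\infty$ for every $e(0)$.

We also consider the best cost available to a designer who knows the bound $c$:
$$\mathcal J^*(c)=\inf_K\ \sup_{\|e(0)\|\le1}\ \sup_{\Xi_c}\mathcal J .$$

## 3 The Main Results

The deciding condition is
$$q(v)>0\quad\text{for every nonzero } v\in g^\perp\cup m^\perp. \tag{4}$$
We begin with two lemmas. The first is algebraic.

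**Lemma 1.** Let Assumption 1 hold.

(a) The form $q$ takes the same values on $b^\perp\setminus\{0\}$ as on $g^\perp\setminus\{0\}$.

(b) Each of $g^\perp$ and $m^\perp$ contains a vector with $q>0$.

(c) If (4) holds, there is $\tau\in\mathbb R$ such that
$$H=M+M'+\tau(mb'+bm')>0,\qquad \Theta=D+\tau mm'>0. \tag{5}$$

*Proof.* (a) Since $b'\mathbf 1=g'\mathbf 1>0$, the map $v\mapsto v+t\mathbf 1$ with $t=-g'v/g'\mathbf 1$ is a linear bijection from $b^\perp$ onto $g^\perp$. For $v\in b^\perp$,
$$q(v+t\mathbf 1)=q(v)+t(g'v+t\,g'\mathbf 1)=q(v).$$

(b) Since $g$ and $m$ are nonnegative, each hyperplane contains a nonzero vector $(v_1,v_2,0,\dots,0)'$ with $v_1v_2\le0$. The diagonal entries of $M$ are positive and the others are nonpositive, so $q(v)>0$.

(c) Finsler's lemma [13] states, for symmetric $X$ and $Y$, that if $v'Xv>0$ whenever $v\ne0$ and $v'Yv=0$, then $X+\tau Y>0$ for some real $\tau$. The form of $Y=mb'+bm'$ vanishes exactly on $m^\perp\cup b^\perp$. Thus (4) and (a) give $H>0$. Moreover,
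$$\Theta D^{-1}=I+\tau m\mathbf 1',\qquad \Theta D^{-1}M+(D^{-1}M)'\Theta=H. \tag{6}$$
Since $-D^{-1}M$ is Hurwitz, Lyapunov's theorem gives $\Theta>0$. $\square$

For necessity it suffices to use the class $\Xi_{\rm s}$ of couplings
$$\dot\zeta_\ell=a_\ell(t)z_\ell,\qquad f_\ell=a_\ell(t)\zeta_\ell,\qquad \zeta_\ell(0)=0, \tag{7}$$
where each $a_\ell$ is bounded, measurable and compactly supported. These couplings store energy without loss: $\int_0^Tf_\ell z_\ell\,dt=\zeta_\ell(T)^2/2$. Their gains are at most $\|a_\ell\|_{L_2}^2$. Hence each member of $\Xi_{\rm s}$ lies in some $\Xi_c$.

Define
$$F(s)=(sI-A_K)^{-1}(D^{-1}\otimes B),\qquad Z(s)=(I\otimes C)F(s).$$
Since $CB=1$, as $s\to\infty$ we have
$$Z(s)=\frac{D^{-1}}s+\frac{(CAB)D^{-1}-(KB)D^{-1}MD^{-1}}{s^2}+O(s^{-3}). \tag{8}$$

**Lemma 2.** Let Assumptions 1 and 2 hold. Suppose that $K$ gives $\sup_{\Xi_{\rm s}}\mathcal J<\infty$ for every $e(0)$. Then $A_K$ is Hurwitz, and there is $\varepsilon>0$ such that
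$$\operatorname{Re}w^*Z(s)w\ge\varepsilon\|F(s)w\|^2 \tag{9}$$
whenever $\operatorname{Re}s\ge0$, $w\in\mathbb C^N$ and $\mathbf 1'w=0$.

*Proof.* The zero coupling is admissible, so $A_K$ is Hurwitz.

*Step 1: some edge must supply power to sustain an oscillation.* For $\omega>0$ and a complex edge vector $\hat f$, put
$$\pi_\ell(\omega,\hat f)=\operatorname{Re}\big[\hat f_\ell^{\,*}\,(EZ(\mathrm i\omega)E'\hat f)_\ell\big].$$
This is the steady-state mean of $-f_\ell z_\ell$ in (3) when $f=\sqrt2\operatorname{Re}(\hat f\,\mathrm e^{\mathrm i\omega t})$. Let $\mathcal K$ be the convex hull of the vectors $\pi(\omega,\hat f)$ with $\|F(\mathrm i\omega)E'\hat f\|=1$. We claim that, for some $\eta>0$, every point of $\mathcal K$ has an entry at least $\eta$.

Fix $e(0)$ with all $z_\ell(0)\ne0$. Run (7) with $a_\ell=1$ for a short time $t_0$, so that every edge stores energy:
$$h=\min_\ell\zeta_\ell(t_0)^2/2>0.$$
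From now on measure time from $t_0$. Let $e^{\rm f}$ be the solution of (3) with $f=0$ from the state reached at that moment.

Suppose that a finite convex combination $\sum_k\lambda_k\pi(\omega_k,\hat f^k)\in\mathcal K$ has all entries below $\eta$. After a small perturbation and renormalization, the $\omega_k$ are distinct. Let $e^\circ,z^\circ$ be the zero-state response of (3) to
$$f^\circ(t)=\sum_k\sqrt{2\lambda_k}\operatorname{Re}(\hat f^k\mathrm e^{\mathrm i\omega_kt}).$$
Transients decay exponentially, and oscillating terms have bounded integrals. Therefore, uniformly in $t\ge 0$,
$$\int_0^t\|e^\circ\|^2=t+O(1),\qquad \int_0^tf_\ell^\circ z_\ell^\circ\ge-\eta t-O(1).$$

Apply $f=\delta f^\circ$ on $[0,T]$, where $\delta>0$ and $T=h/(2\eta\delta^2)$. Then $e=e^{\rm f}+\delta e^\circ$, and uniformly in $t\le T$,
$$\int_0^tf_\ell z_\ell\ge-h/2-O(\delta).$$
For small $\delta$, we can thus continue $\zeta_\ell$ as the continuous function, bounded away from zero, determined by
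$$\zeta_\ell(t)^2=\zeta_\ell(0)^2+2\int_0^tf_\ell z_\ell .$$
Set $a_\ell=f_\ell/\zeta_\ell$ on $[0,T]$, and $a_\ell=0$ afterwards. Then $\dot\zeta_\ell=a_\ell z_\ell$ and $f_\ell=a_\ell\zeta_\ell$. So the whole trajectory, including the initial phase, is produced by a member of $\Xi_{\rm s}$. Furthermore,
$$\liminf_{\delta\to0}\|e\|_{L_2[0,T]}\ge\sqrt{h/(2\eta)}-\|e^{\rm f}\|_{L_2}.$$
Neither $h$ nor $e^{\rm f}$ depends on $\eta$. Since the cost is bounded over $\Xi_{\rm s}$, such combinations cannot exist for arbitrarily small $\eta$. This proves the claim.

*Step 2: the edge multipliers coincide.* Separate $\mathcal K$ from the open convex set $\{\pi:\pi_\ell<\eta\text{ for all }\ell\}$. We obtain $p_\ell\ge0$ with $\sum p_\ell=1$ and $p'\pi\ge\eta$ on $\mathcal K$. With $\Pi=\operatorname{diag}(p)$, homogeneity gives
$$\operatorname{Re}\hat f^*\Pi EZ(\mathrm i\omega)E'\hat f\ge\eta\|F(\mathrm i\omega)E'\hat f\|^2\qquad\text{for all }\hat f\text{ and }\omega>0 .$$
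Multiply by $\omega$ and let $\omega\to\infty$. By (8), $\operatorname{Im}\hat f^*\Pi ED^{-1}E'\hat f\ge0$ for all $\hat f$. Conjugating $\hat f$ reverses the sign, so this imaginary part vanishes. Hence $\Pi ED^{-1}E'$ is symmetric.

If distinct edges $\ell,k$ meet at node $i$, then $(ED^{-1}E')_{\ell k}=\pm1/m_i$, which forces $p_\ell=p_k$. As $\mathcal G_1$ is connected, $\Pi$ is a positive multiple of $I$, and $E'\hat f$ ranges over all zero-sum vectors. This proves (9) for $s=\mathrm i\omega$ with $\omega>0$.

Conjugation and continuity extend (9) to the whole imaginary axis. Its left side minus its right side is superharmonic in the right half-plane and vanishes at infinity. The minimum principle completes the proof. $\square$

We also need the standard passification of a minimum phase system [14]. There are $P>0$ and $\kappa>0$ with
$$PB=C',\qquad A'P+PA+Q\le\kappa C'C. \tag{10}$$
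To see this, use coordinates adapted to $\ker C\oplus\mathbb RB$, in which $A$ has diagonal blocks $A_0$ and $CAB$. Take $P=\operatorname{diag}(P_0,1)$ with $A_0'P_0+P_0A_0+Q_{11}<0$, and take $\kappa$ large. These coordinates also show that
$$CAB=\operatorname{tr}A-\operatorname{tr}A_0\ge\operatorname{tr}A. \tag{11}$$

**Theorem 1.** Let Assumptions 1–3 hold and let $\operatorname{tr}A\ge0$. The following statements are equivalent.

(i) Problem 1 is solvable.

(ii) $\mathcal J^*(c)$ remains bounded as $c\to\infty$.

(iii) Condition (4) holds.

In this case, with $\Theta$ and $H$ from (5), there exist $k,\beta>0$ such that
$$\beta\Theta\ge I,\qquad \beta(kH-\kappa\Theta)\ge k^2R\,M'M, \tag{12}$$
and the gain $K=kC$ guarantees
$$\sup_\Xi\mathcal J\le\beta\,e(0)'(\Theta\otimes P)e(0). \tag{13}$$
If $A$ is only assumed not to be Hurwitz, then (iii) still implies (i) and (ii), and each of these implies that $q$ is positive definite on $g^\perp$.

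The trace condition holds, for example, for integrator chains and undamped oscillators.

*Proof.* *Sufficiency.* Choose $k>0$ with $kH>\kappa\Theta$, and then $\beta$ large enough for (12). Let $V=e'(\Theta\otimes P)e$. Since $\mathbf 1'E'=0$, (6) gives $\Theta D^{-1}E'=E'$. Using (3), (6) and (10),
$$\dot V\le-e'(\Theta\otimes Q)e-y'(kH-\kappa\Theta)y-2z'f .$$
As $u=-kMy$, (12) yields
$$\beta\dot V\le-e'(I\otimes Q)e-R\|u\|^2-2\beta z'f .$$
Integrating and using (2) and $V\ge0$ proves (13). Hence (i) and (ii) hold.

*Reduction to Lemma 2.* Under (i), the hypothesis of Lemma 2 is immediate. Under (ii), choose gains $K_c$, $c=1,2,\dots$, whose worst-case costs are at most a constant $\bar J$. For $K=K_c$ and zero coupling, the cost is $e(0)'Xe(0)$, where $\|X\|\le\bar J$ and
$$A_K'X+XA_K+I\otimes Q+R\,M'M\otimes K'K=0 .$$
Thus $R\|M\|^2\|K\|^2\le2\bar J\|A_K\|$. Since $A_K$ is affine in $K$, the sequence $K_c$ is bounded. Let $K$ be a limit point.

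Each coupling (7) belongs to $\Xi_c$ for all large $c$, and its cost over a finite interval is continuous in the gain. Therefore $K$ gives $\sup_{\Xi_{\rm s}}\mathcal J\le\bar J\|e(0)\|^2$. In both cases, (9) holds for some $K$.

*The hyperplane $g^\perp$.* The matrix $A$ is not Hurwitz, so $A\xi=s_0\xi$ for some $\xi\ne0$ and $\operatorname{Re}s_0\ge0$. For $v\in b^\perp$, put $w=(K\xi)Mv$. Then $\mathbf 1'w=0$ and
$$(s_0I-A_K)(v\otimes\xi)=(D^{-1}\otimes B)w .$$
Thus $F(s_0)w=v\otimes\xi$, and (9) becomes
$$\operatorname{Re}\big(\overline{K\xi}\,C\xi\big)\,q(v)\ge\varepsilon\|v\|^2\|\xi\|^2 .$$
So $q$ is definite on $b^\perp$. By Lemma 1(a) and (b), it is positive definite on $g^\perp$.

*The hyperplane $m^\perp$.* For $v\in m^\perp$, take $w=Dv$ and $s=\mathrm i\omega$ in (9). Multiply by $\omega^2$ and let $\omega\to\infty$. By (8),
$$(KB)\,q(v)\ge(CAB)\,v'Dv+\varepsilon\|v\|^2\|B\|^2 .$$
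The trace condition and (11) give $CAB\ge0$. Hence $q$ is definite on $m^\perp$, and it is positive there by Lemma 1(b).

Only this last step needs more than that $A$ is not Hurwitz. This proves the final assertion as well. $\square$

**Remark 1.** The obstruction arises from unbounded strength combined with a common gain. For finite $c$, the function $V$ with $\Theta$ solving $\Theta D^{-1}M+(D^{-1}M)'\Theta=I$ shows that a gain $k$ of order $1+c$ suffices on every graph satisfying Assumption 1. Individual gains also remove the obstruction, since $\Lambda M+M'\Lambda>0$ for some positive diagonal $\Lambda$ [12].

We next specialize (4) to trees. Suppose that only the root $r$ is pinned and every other node listens only to its parent. Let $\mathcal T$ be the underlying undirected tree, with adjacency matrix $\mathcal A_{\mathcal T}$. Then
$$2q(v)=v'(2I-\mathcal A_{\mathcal T})v,$$
so $q$ is the Tits form familiar from Gabriel's theorem on quivers. We use the following classification [15, Ch. 4], [16].

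- The matrix $2I-\mathcal A_{\mathcal T}$ is positive definite exactly for the *Dynkin diagrams* $A_k,D_k,E_6,E_7,E_8$.
- It is singular and positive semidefinite exactly for the *affine* trees $\tilde D_k,\tilde E_6,\tilde E_7,\tilde E_8$. Their proper subtrees are Dynkin diagrams.
- A tree is *hyperbolic* if this matrix is indefinite but all its proper principal submatrices are positive semidefinite. Hyperbolic trees have at most ten nodes.

The *branches* of $\mathcal T$ are the components of $\mathcal T-r$. Let $H_0=2I-\mathcal A_{\mathcal T-r}$, let $d$ be the indicator vector of the children of $r$, and let $\bar m$ be $m$ with $m_r$ deleted.

**Theorem 2.** Let Assumptions 1–3 hold, let $\operatorname{tr}A\ge0$, and let $\mathcal G_2$ be such a tree.

(a) Problem 1 is solvable if and only if every branch is a Dynkin diagram and
$$(d'H_0^{-1}d-2)\;\bar m'H_0^{-1}\bar m<(m_r+\bar m'H_0^{-1}d)^2. \tag{14}$$

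(b) It is solvable for every choice of masses if and only if every branch is a Dynkin diagram and $\mathcal T$ is Dynkin, affine or hyperbolic. For $N\ge11$, this means that $\mathcal T$ is $A_N$, $D_N$ or $\tilde D_{N-1}$.

*Proof.* (a) Here $g^\perp=\{v:v_r=0\}$, so positivity on $g^\perp$ means $H_0>0$. Assume this. It remains to consider $v\in m^\perp$ with $v_r=1$. Write the other coordinates as $H_0^{-1}d+\chi$. Then
$$2q(v)=2-d'H_0^{-1}d+\chi'H_0\chi,\qquad \bar m'\chi=-(m_r+\bar m'H_0^{-1}d).$$
Under this constraint, the minimum of $\chi'H_0\chi$ is $(m_r+\bar m'H_0^{-1}d)^2/(\bar m'H_0^{-1}\bar m)$. This gives (14).

(b) A nonzero vector is orthogonal to some positive $m$ exactly when it has entries of both signs. Assume $H_0>0$. We show that $q>0$ on all such vectors if and only if $q\ge0$ on all vectors with a zero entry. The latter property says that $\mathcal T$ is Dynkin, affine or hyperbolic.

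Suppose that the first property holds, and let $v\ne0$ have a zero entry. The vector $|v|$ is a limit of vectors with both signs, so $q(v)\ge q(|v|)\ge0$.

Conversely, let $v=v^+-v^-$ have nonzero positive and negative parts. The off-diagonal entries of $M$ are nonpositive, so $q(v)\ge q(v^+)+q(v^-)$. Both parts have a zero entry, so both terms are nonnegative. At least one part vanishes at $r$, and its term is positive. $\square$

A Dynkin diagram has at most three ends. An admissible tree therefore has at most three leaves per child of the root.

General digraphs obey a related restriction. Let $\vartheta=M^{-1}\mathbf 1$, as in [1]. For uncoupled integrators with unit masses and unit gain, $\vartheta_i$ is the steady lag of agent $i$ behind a leader moving at unit speed. In a tree it is the number of hops from the leader.

**Corollary 1.** Let Assumptions 1–3 hold, let $A$ not be Hurwitz, and let Problem 1 be solvable. Suppose that the set $U$ of unpinned nodes is nonempty and receives $\nu$ links from pinned nodes. Then
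$$\frac1{|U|}\sum_{i\in U}\vartheta_i\ge\frac{|U|}{4\nu}.$$

*Proof.* Let $M_U$ be the principal submatrix on $U$, and put $\theta=M_U^{-1}\mathbf 1\ge0$. Since $M_U\vartheta_U\ge\mathbf 1$ entrywise, we have $\vartheta_U\ge\theta$. The vector $M_U\mathbf 1$ is nonnegative and its entries sum to $\nu$. Vectors supported on $U$ lie in $g^\perp$, so Theorem 1 gives, for $t\ge0$,
$$0\le(\theta-t\mathbf 1)'M_U(\theta-t\mathbf 1)\le\mathbf 1'\theta-t|U|+t^2\nu .$$
Take $t=|U|/(2\nu)$. $\square$

With one pinned node and bounded degrees, the mean lag must thus grow at least linearly in $N$. On complete binary trees it is only logarithmic.

## 4 The Computational Algorithm

Theorem 1 gives a design procedure that uses neither the coupling graph nor a coupling bound.

- Test whether $M+M'$ is positive definite on $g^\perp$ and on $m^\perp$. If it is not, and $\operatorname{tr}A\ge0$, no gain solves Problem 1.
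- If the test succeeds, find $P$ and $\kappa$ from (10) and $\tau$ from (5). Choose $k$ with $kH>\kappa\Theta$.
- Minimize the right side of (13) subject to (12) and $\beta>0$, and set $K=kC$.

For fixed $k$, the last step is a semidefinite program in the two scalars $\beta$ and $\beta\tau$. Any feasible point gives a valid bound, since the derivation of (13) uses only (6), (10) and (12). The solvability test is exact, but the cost bound is not claimed to be optimal.

## 5 Example

The three pendulums of [1] have the form (1) with
$$A=\begin{bmatrix}0&1\\-10&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}2&1\end{bmatrix},\quad m_i=\tfrac14,\quad Q=I,\quad R=0.1 .$$
Each sliding spring-damper multiplies $C(x_j-x_i)$ by a nonnegative function of time, so it belongs to $\Xi$. The communication graph is the directed path $A_3$.

Condition (10) holds with $\kappa=5$ and $P=\begin{bmatrix}20&2\\2&1\end{bmatrix}$. For $\tau=0$, we have $H\ge(2-\sqrt2)I$ and $M'M\le H$. Hence (12) holds with $k=3$ and $\beta=4$. The gain $K=[6\ \ 3]$ therefore guarantees
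$$\mathcal J\le\sum_{i=1}^3e_i(0)'Pe_i(0)$$
for all couplings in $\Xi$, however strong.

The couplings used in Lemma 2 vary in time. For pendulums, a strict violation of (4) can be exposed by constant mechanical elements. Let $\alpha$ collect the angles relative to the leader, let $\omega_0>0$ be the natural frequency, and let $K=[k_1\ \ k_2]$. Join the pendulums by springs, dampers and inerters [17], with nonnegatively weighted undirected Laplacians $L_{\rm s}$, $L_{\rm d}$ and $L_{\rm b}$. Then
$$(D+L_{\rm b})\ddot\alpha+(k_2M+L_{\rm d})\dot\alpha+(\omega_0^2D+k_1M+L_{\rm s})\alpha=0. \tag{15}$$
In the next theorem the elements may join any pairs of pendulums.

**Theorem 3.** Let $\mathcal G_2$ satisfy Assumption 1.

(a) If (4) holds, $k_1=0$ and $k_2>0$, then (15) is asymptotically stable for all $L_{\rm s},L_{\rm d},L_{\rm b}$.

(b) If $q$ takes a negative value on $m^\perp$, there is a weighted path through all pendulums, with Laplacian $L$, having the following property. For every $K$ and all sufficiently large $\rho$, system (15) with $L_{\rm s}=\rho^2L$ and $L_{\rm d}=L_{\rm b}=0$ is not asymptotically stable.

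(c) If $q$ takes a negative value on $g^\perp$, then for every $K$ there is a network of springs and inerters for which (15) is not asymptotically stable.

*Proof.* (a) Multiply (15) on the left by $2\dot\alpha'\Theta D^{-1}$. By (6), $\Theta D^{-1}L=L$ for every undirected Laplacian $L$. Hence
$$\frac d{dt}\Big[\dot\alpha'(\Theta+L_{\rm b})\dot\alpha+\alpha'(\omega_0^2\Theta+L_{\rm s})\alpha\Big]=-\dot\alpha'(k_2H+2L_{\rm d})\dot\alpha .$$
LaSalle's principle gives the claim.

In (b) and (c) we may assume $k_2>0$. Otherwise, with $L_{\rm d}=L_{\rm b}=0$, the characteristic roots sum to $-k_2\operatorname{tr}(D^{-1}M)\ge0$.

(b) Take $v\in m^\perp$ with $q(v)<0$. After a small perturbation within $m^\perp$ and relabelling, $v_1<\dots<v_N$. Give the edge $\{j,j+1\}$ the weight
$$-\frac{\sum_{i\le j}m_iv_i}{v_{j+1}-v_j}.$$
It is positive because $v$ is increasing and $m'v=0$. Direct substitution gives $Lv=Dv$. This generalized eigenvalue is simple, since $L$ is symmetric, irreducible and tridiagonal.

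With $s=\rho\sigma$, the characteristic equation is
$$\det\big(\sigma^2D+L+\rho^{-1}k_2\sigma M+O(\rho^{-2})\big)=0 .$$
At $\rho^{-1}=0$ it has the simple root $\sigma=\mathrm i$, with left and right null vector $v$. First-order perturbation gives a root
$$s=\mathrm i\rho-\frac{k_2\,q(v)}{2v'Dv}+O(\rho^{-1}).$$
Its real part is positive for large $\rho$.

(c) By Lemma 1, there are $v_\pm\in b^\perp$ with $\pm q(v_\pm)>0$. Put
$$v=v_+\cos\psi+\mathrm i\,v_-\sin\psi,\qquad w=-(k_1+\mathrm i\omega_0k_2)Mv .$$
Then $\mathbf 1'w=0$. The quantity $\operatorname{Im}v^*w$ has opposite signs at $\psi=0$ and $\psi=\pi/2$. Choose an intermediate $\psi$ at which it vanishes.

Let $X=[\mathbf 1,\operatorname{Re}v,\operatorname{Im}v]$ and $Y=[0,\operatorname{Re}w,\operatorname{Im}w]$. The identities $\mathbf 1'w=0$ and $\operatorname{Im}v^*w=0$ make $X'Y$ symmetric. The matrix $X$ has a left inverse $X^\dagger$, since $v_\pm$ are independent and $\mathbf 1\notin b^\perp$. Therefore
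$$S=YX^\dagger+(YX^\dagger)'-(X^\dagger)'X'YX^\dagger$$
is real symmetric with $SX=Y$. In other words, $S\mathbf 1=0$ and $Sv=w$.

Splitting the off-diagonal entries of $S$ by sign gives $S=L_{\rm s}-\omega_0^2L_{\rm b}$. With $L_{\rm d}=0$, the undamped motion $\alpha=\operatorname{Re}(v\,\mathrm e^{\mathrm i\omega_0t})$ solves (15). $\square$

Three cases with equal masses illustrate the results.

*The smallest failing tree.* Every tree with at most five nodes is admissible, by Theorem 2(b). The six-node tree in which the root has one child and four grandchildren is not, because its branch is $\tilde D_4$.

*A binary tree.* In the complete binary tree with 31 nodes, give the four levels of the left branch the values $2,2,2,1$. Give the right branch the opposite values and the root the value $0$. Then $\mathbf 1'v=0$ and $q(v)=-8$. By Theorem 3(b), a stiff chain of ordinary springs defeats any given gain.

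*An extra link to the leader.* Let a pinned root broadcast to 18 leaves. The matrix $M+M'$ is indefinite, but (14) reads $63<100$, so Problem 1 is solvable. Now let one leaf observe the leader as well. Assign $2$ to the root, $-2$ to that leaf and $1$ to the other leaves. Then $g'v=0$ and $q(v)=-1$, so the added link makes the problem unsolvable.

## 6 Conclusions

For single-input minimum phase agents of relative degree one with $\operatorname{tr}A\ge0$, condition (4) decides whether a common consensus gain guarantees a bounded cost under all matched, reciprocal, passive couplings on a connected graph. A spanning tree does not suffice: admissible trees pinned at the root have Dynkin branches, and one additional link can destroy admissibility. The exact graph condition for the smaller class of constant springs and dampers is not determined here. Theorem 3 gives one sufficient and one necessary condition for stability in that class.

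## References

[1] Y. Cheng, V. Ugrinovskii and G. Wen, Guaranteed cost tracking for uncertain coupled multi-agent systems using consensus over a directed graph, Australian Control Conference, 2013; arXiv:1309.0365.

[2] Y. Cheng and V. Ugrinovskii, Guaranteed performance leader-follower control for multi-agent systems with linear IQC-constrained coupling, American Control Conference, 2013; arXiv:1303.2721.

[3] M. Arcak, Passivity as a design tool for group coordination, *IEEE Trans. Automat. Control* 52, 2007.

[4] N. Chopra and M. W. Spong, Passivity-based control of multi-agent systems, in *Advances in Robot Control*, Springer, 2006.

[5] F.-Y. Yue and D. Zelazo, A passivity analysis for nonlinear consensus on balanced digraphs, arXiv:2411.05933; A passivity analysis for nonlinear consensus on digraphs, arXiv:2508.21428.

[6] S. E. Tuna, Synchronization of harmonic oscillators under restorative coupling with applications in electrical networks, *Automatica* 75, 2017.

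[7] D. Zelazo and M. Bürger, On the robustness of uncertain consensus networks, arXiv:1408.4471.

[8] C. W. Wu, Algebraic connectivity of directed graphs, *Linear Multilinear Algebra* 53, 2005.

[9] J. E. Colgate and N. Hogan, Robust control of dynamically interacting systems, *Int. J. Control* 48, 1988.

[10] S. Z. Khong and A. van der Schaft, On the converse of the passivity and small-gain theorems for input-output maps, *Automatica* 97, 2018.

[11] A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control* 3, 1993.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994, Ch. 6.

[13] P. Finsler, Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, *Comment. Math. Helv.* 9, 1937.

[14] A. L. Fradkov, Passification of non-square linear systems and feedback Yakubovich–Kalman–Popov lemma, *Eur. J. Control* 9, 2003.

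[15] V. G. Kac, *Infinite Dimensional Lie Algebras*, 3rd ed., Cambridge University Press, 1990.

[16] L. Carbone et al., Classification of hyperbolic Dynkin diagrams, root lengths and Weyl group orbits, *J. Phys. A* 43, 2010.

[17] M. C. Smith, Synthesis of mechanical networks: the inerter, *IEEE Trans. Automat. Control* 47, 2002.
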